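# Limits of Coded Caching in Heavily Loaded Multicast Queues with User-Specific Popularities

Claude

*Autonomous unpublished manuscript*

**Abstract**—A server delivers $M$ files of equal size to $L$ users over an error-free slotted link that carries one file per slot. Every user has its own cache size and its own Poisson request rates. We ask how far coding and cache management can reduce the mean delay when these rates grow in fixed proportions. We prove a lower bound for all zero-error schemes, including nonlinear codes and caches that change with time.

We compare this bound with a simple design: fixed caches of whole files and uncoded multicast. In the heavy traffic limit, and up to one slot, this design with doubled caches is as fast as every scheme. With caches larger by a factor $a\in(1,2]$, it loses at most a factor $a^2/(4(a-1))$. With unchanged caches of at most $C$ files, it loses at most a factor $C+1$. Examples show that the doubling and the factor $C+1$ are best possible. Among bounds that depend only on $a$, the intermediate factor is within $27/16$ of best possible.

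## I. Introduction

Storage at the users and multicast on the downlink both reduce the time spent waiting for content. Coding can reduce it further, but complicates placement, delivery and decoding. A designer therefore needs to know how much extra storage would buy the same improvement.

Earlier work follows two lines. In the first, the server sends uncoded files. Ammar and Wong [2] obtained the square-root rule for the frequency with which each file should be sent, and [3] gives efficient schedules based on it. Acharya, Franklin and Zdonik [4] showed that users gain by changing their cache contents in step with the broadcast.

The second line uses cache contents as side information for coded transmissions [5], [6]. Deadlines and asynchronous requests are treated in [7], [8], and queuing models in [9]. The linear program of [8] optimizes over a restricted class of codes. For users with different interests, [10] bounds the load of one delivery round under uncoded placement.

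Panju, Raghu, Sharma and Ramachandran [1] connect these lines through a multicast queue in which pending requests for a file are merged. This queue is stable at every load, so schemes can be compared at arbitrarily high request rates. In their simulations, the coded schemes are better at low rates and uncoded multicast is better at high rates. Their model allows a separate rate $\lambda_{ij}$ for each file $i$ and user $j$. Their comparison, however, covers seven particular schemes and a common Zipf profile.

We determine how far the high-rate conclusion can fail for arbitrary $\lambda_{ij}$ and arbitrary schemes. We know of no earlier delay bound of this generality. Treating each user as if it were alone can lose a factor $L$, and pooling all caches gives nothing once their total size reaches $M$.

Our results assume equal file sizes, an error-free slotted link and zero-error decoding. The delay comparisons below are in the heavy traffic limit.

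1. Fixed whole-file caches of twice the size, with uncoded multicast, match the mean delay of any scheme to within one slot. For every $C\ge1$, caches of $2C-1$ files do not suffice in place of $2C$.
2. Without extra storage, the largest possible gain with caches of $C$ files is exactly $C+1$, again up to one slot. A simple XOR scheme approaches this gain over every uncoded scheme. Thus uncoded multicast need not take over at high rates when users differ.
3. If the uncoded caches are larger by a factor $a\in(1,2]$, the gain is at most $a^2/(4(a-1))$, up to one slot. For example, 25% more storage leaves a factor of at most $25/16$, whatever $L$, $M$ and the popularities are.

The underlying lower bound holds at every load, with an explicit correction term.

Several ingredients are known. We use the sliding-window entropy inequality of [11], the telescoping argument of priority encoding [12], and the chain rule for nested side information as in [13]. Comparison with a larger cache goes back to [14]. The main new step is a fixed point that selects one set of transmission periods for all users. It allows their separate cache constraints to be combined with the common link constraint.

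Section II gives the model. Section III relates request delays to time averages and analyzes uncoded multicast. Section IV proves the lower bound for coded schemes. Section V gives the examples, and Section VI concludes.

## II. System Model

The files $W_1,\dots,W_M$ are independent uniform strings of $F$ bits, where $F$ is arbitrary. Lengths and entropies are measured in units of $F$ bits. In slot $t=1,2,\dots$ the server sends a packet $X_t$ of length one, which all users receive.

At the start of slot $t$, user $j$ makes $N_{ij}(t)$ requests for file $i$. These counts are independent Poisson variables with means $\lambda_{ij}$. Put
$$\Lambda=\sum_{i,j}\lambda_{ij},\qquad p_{ij}=\lambda_{ij}/\Lambda .$$
Let $K\le LM$ be the number of pairs with $p_{ij}>0$.

User $j$ has a cache of integer size $C_j\ge0$, whose content at the start of slot $t$ is $Z_j(t)$. We write $\mathbf C=(C_1,\dots,C_L)$, or just $C$ when the sizes are equal.

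Let $\omega$ consist of the whole request sequence and any randomness used by the scheme. It is independent of the files. Given $\omega$, a *scheme* specifies:

- the packets $X_t$ and the initial contents $Z_j(1)$, as arbitrary functions of the files;
- each $Z_j(t+1)$, as an arbitrary function of $Z_j(t)$ and $X_t$.

In particular, a scheme may know future requests.

Let $D_{ij}(t)$ be the least integer $w\ge0$ such that, given $\omega$, the file $W_i$ is a function of
$$Z_j(t),X_t,\dots,X_{t+w-1}.$$
It is infinite if there is no such $w$. This is the delay of a request made at time $t$, including transmission time, and it is zero for a cache hit. Data held for decoding one pending request is not charged to the cache. Data kept for later requests is charged. The rule for cache updates gives
$$D_{ij}(t)\le D_{ij}(t+1)+1. \tag{1}$$

The mean delay of the scheme is
$$D=\liminf_{n\to\infty}\frac1{n\Lambda}\,\mathbb E\sum_{t=1}^n\sum_{i,j}N_{ij}(t)D_{ij}(t).$$
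Our constructions satisfy their bounds with $\limsup$ as well. The model contains the slotted versions of all seven schemes compared in [1].

We single out two subclasses.

- A scheme is *uncoded* if every packet and every cache content is a concatenation of strings that each depend on one file, with lengths determined by $\omega$. This allows file splitting, prefetching and any eviction policy. It includes the multicast queue with LRU caches of [1].
- An uncoded scheme is *static* if each cache holds a fixed set of whole files and each packet is a whole file. The sets and the transmission order may be random, but are independent of the requests.

Fix $(p_{ij})$, take the infimum of $D$ over a class of schemes, and then take $\liminf$ as $\Lambda\to\infty$. We denote the result by $D^*(\mathbf C)$ for all schemes, $D^{\rm u}(\mathbf C)$ for uncoded schemes and $D^{\rm s}(\mathbf C)$ for static schemes. Thus $D^*\le D^{\rm u}\le D^{\rm s}$. The mean delay of a static scheme does not depend on $\Lambda$.

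## III. Performance Analysis: Time Averages and Uncoded Multicast

For integers $n>h\ge1$ and real $w\ge0$, define
$$\bar D_{ij}=\frac1n\sum_{t=1}^n\min\{D_{ij}(t),h\},\qquad 
q_{ij}(w)=\frac1n\,\#\{t\le n-h: D_{ij}(t)\le w\}.$$
The fraction of slots $t\le n$ with $D_{ij}(t)>w$ is at least $1-q_{ij}(w)-h/n$. Hence, for $0\le\tau\le h$,
$$\bar D_{ij}\ge\int_0^\tau\bigl(1-q_{ij}(w)\bigr)\,dw-\frac{h^2}{n}. \tag{2}$$

### A. Delay seen by the requests

The server can react to a request, so the delay seen by requests need not equal the time average. We first bound the advantage that this gives.

**Proposition 1.** *For every scheme, every pair with $\lambda_{ij}>0$ and every $\alpha\in(0,1)$,*
$$\frac1{n\lambda_{ij}}\,\mathbb E\sum_{t=1}^nN_{ij}(t)D_{ij}(t)\ \ge\ \alpha\,\mathbb E\bar D_{ij}-\frac{1+h/n}{2(1-\alpha)\lambda_{ij}}. \tag{3}$$
*Consequently, if $\liminf_n\mathbb E\sum_{i,j}p_{ij}\bar D_{ij}\ge u\ge0$ for some fixed $h$, then $D\ge u-\sqrt{2uK/\Lambda}$.*

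*Proof.* Drop the indices $i,j$ and put $d(t)=\min\{D(t),h\}$. By (1), $d(t+1)-d(t)\ge-1$. Define
$$Q(0)=0,\qquad Q(t)=\bigl(Q(t-1)+\alpha\lambda-N(t)\bigr)^+.$$
Then $N(t)\ge\alpha\lambda+Q(t-1)-Q(t)$. Multiplying by $d(t)$ and summing by parts gives
$$\sum_{t=1}^nN(t)d(t)\ge\alpha\lambda\sum_{t=1}^nd(t)-\sum_{t=1}^{n-1}Q(t)-hQ(n).$$

Kingman's bound [15] states that a reflected random walk with i.i.d. increments of mean $-m<0$ and variance $s^2$ has stationary mean at most $s^2/(2m)$. A walk started at zero is stochastically smaller than the stationary one. Here $m=(1-\alpha)\lambda$ and $s^2=\lambda$, so $\mathbb EQ(t)\le1/(2(1-\alpha))$. This proves (3).

Multiply (3) by $p_{ij}$, sum, and let $n\to\infty$:
$$D\ge\alpha u-\frac{K}{2(1-\alpha)\Lambda}.$$
If $K<2\Lambda u$, choose $1-\alpha=\sqrt{K/(2\Lambda u)}$. Otherwise the claimed bound is not positive and holds trivially. ∎

### B. Uncoded schemes

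Consider an uncoded scheme and fix $\omega$. Over the first $n$ slots, let $f_i$ be the average packet length devoted to file $i$. Let $c_{ij}$ be the average space devoted to it in cache $j$. Then $\sum_if_i\le1$ and $\sum_ic_{ij}\le C_j$.

Decoding $W_i$ requires strings that depend on $W_i$ and have total length at least one. Averaging over the starting slot gives $q_{ij}(w)\le c_{ij}+f_iw$ for $w\le h$. By (2),
$$\bar D_{ij}\ge\tau(1-c_{ij})-\frac{f_i\tau^2}{2}-\frac{h^2}{n},\qquad 0\le\tau\le h. \tag{4}$$

### C. Static schemes

Suppose user $j$ stores the set of files $\mathcal C_j$. The fraction of all requests that are misses for file $i$ is $P_i=\sum_{j:\,i\notin\mathcal C_j}p_{ij}$. Define
$$U(\mathbf C)=\min_{|\mathcal C_j|\le C_j}\frac12\Bigl(\sum_i\sqrt{P_i}\Bigr)^2
=\min_{|\mathcal C_j|\le C_j}\ \inf_{T_i>0,\ \sum_i1/T_i=1}\ \frac12\sum_iP_iT_i. \tag{5}$$
The two expressions agree by the Cauchy–Schwarz inequality. The next proposition is the square-root rule [2] in the form we need. Its schedule is a randomized virtual-time schedule, similar to those in [3].

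**Proposition 2.** *For any periods $T_i>0$ with $\sum_i1/T_i=1$, there is a random transmission order, independent of the requests, under which a miss for file $i$ has mean delay at most $T_i/2+1$. Moreover,*
$$U(\mathbf C)\le D^{\rm s}(\mathbf C)\le\min\{U(\mathbf C)+1,\ 3U(\mathbf C)\}.$$

*Proof.* Choose independent uniform $\xi_i\in[0,1)$. Give file $i$ marks at the points $(m+\xi_i)T_i$, $m=0,1,\dots$. Send one file per slot in the order of the marks.

Condition on $\xi_i$ and consider two successive marks of file $i$. The numbers of marks of the other files $l$ between them are independent. Each has mean $T_i/T_l$ and takes at most two adjacent integer values, so its variance is at most $T_i/T_l$. The gap $g$ between the two transmissions of file $i$ therefore has mean $T_i$ and variance at most $T_i$.

The delays of the request epochs in this gap sum to $g(g+1)/2$, which has mean at most $T_i^2/2+T_i$. At least $y-M$ marks lie in $[0,y]$. Thus a bounded initial gap and $\lceil(n+M)/T_i\rceil$ further gaps cover the first $n$ slots. This gives mean delay at most $T_i/2+1$.

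Now take minimizing sets in (5). Put $\sigma=\sum_i\sqrt{P_i}$ and $T_i=\sigma/\sqrt{P_i}$, omitting files with $P_i=0$. Both upper bounds follow, since $\sum_iP_i\le1$ and $T_i\ge1$.

For the lower bound, condition on the cached sets of a static scheme and define $P_i$ and $\sigma$ from them. Apply (4) to the uncached pairs with $p_{ij}>0$, taking $\tau=\sigma/\sqrt{P_i}$ and $h$ large enough for all possible sets. We get
$$\sum_{i,j}p_{ij}\bar D_{ij}\ge\sigma^2-\frac{\sigma^2}{2}\sum_if_i-\frac{h^2}n\ge U(\mathbf C)-\frac{h^2}n.$$
In a static scheme $D_{ij}(t)$ is independent of $N_{ij}(t)$, so $D\ge U(\mathbf C)$. ∎

## IV. A Delay Bound for Coded Multicasting Schemes

In a coded scheme, neither a packet nor a cache can be divided among the files. We show that such a division does exist once a deadline is fixed for each file. We then choose the deadlines.

### A. Dividing the link and the caches

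**Proposition 3.** *Fix a scheme, a realization $\omega$, and deadlines $w_1,\dots,w_M\in(0,h]$. There are numbers $\phi_i,\psi_{ij}\ge0$ such that, for all $i$ and $j$,*
$$q_{ij}(w_i)\le\phi_i+\psi_{ij},\qquad \sum_i\frac{\phi_i}{w_i}\le1,\qquad \sum_i\psi_{ij}\le C_j. \tag{6}$$

*Proof.* Relabel the files so that $w_1\le\dots\le w_M$, and put $m_i=\lfloor w_i\rfloor$. Arrange $X_1,\dots,X_n$ on a cycle. Let $Y_i(t)$ be the $m_i$ consecutive packets on this cycle that start at $X_t$. Define
$$\phi_i=\frac1n\sum_{t=1}^nI\bigl(W_i;Y_i(t)\mid W_{<i}\bigr),\qquad
\psi_{ij}=\frac1n\sum_{t=1}^nI\bigl(W_i;Z_j(t)\mid Y_i(t),W_{<i}\bigr).$$

If $t\le n-h$ and $D_{ij}(t)\le w_i$, then $Z_j(t)$ and $Y_i(t)$ determine $W_i$. The two terms with index $t$ then add up to $H(W_i\mid W_{<i})=1$. This proves the first inequality.

For the second, let $r_i(m)$ be the average entropy of $m$ consecutive packets on the cycle, conditioned on $W_1,\dots,W_i$. Submodularity of entropy, applied to two windows shifted by one slot, gives
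$$r_i(m-1)+r_i(m+1)\le2r_i(m),\qquad1\le m<n.$$
Since $r_i(0)=0$, the ratio $r_i(m)/m$ is nonincreasing in $m$. It is also at most one.

We have $\phi_i=r_{i-1}(m_i)-r_i(m_i)$, which vanishes if $m_i=0$. For the remaining indices $i<M$, we have $r_i(m_i)/m_i\ge r_i(m_{i+1})/m_{i+1}$. Telescoping gives
$$\sum_i\frac{\phi_i}{w_i}\le\sum_{i:\,m_i\ge1}\frac{r_{i-1}(m_i)-r_i(m_i)}{m_i}\le1.$$

For the third inequality, fix $j,t$ and put $e_i=H(Z_j(t)\mid Y_i(t),W_{<i})$ and $e_{M+1}=0$. As $Y_{i+1}(t)$ contains $Y_i(t)$,
$$I\bigl(W_i;Z_j(t)\mid Y_i(t),W_{<i}\bigr)\le e_i-e_{i+1}.$$
The sum over $i$ is at most $e_1\le C_j$. Averaging over $t$ completes the proof. ∎

The numbers $\phi_i$ are common to all users only because the deadlines are common. We therefore need one set of deadlines that suits users who rank the files differently.

### B. Mean delay

**Proposition 4 (main result).** *Let the integer cache sizes $\mathbf C'$ and the factor $\rho$ satisfy one of the following:*

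*(a) $C'_j\ge aC_j$ for all $j$, where $1<a\le2$, and $\rho=\dfrac{a^2}{4(a-1)}$;*

*(b) $\mathbf C'=\mathbf C$ and $\rho=1+\max_jC_j$.*

*Put $u=U(\mathbf C')/\rho$. At every load, every scheme with cache sizes $\mathbf C$ satisfies*
$$D\ge u-\sqrt{2uK/\Lambda}. \tag{7}$$
*Consequently,*
$$D^{\rm s}(\mathbf C')\le\min\{\rho D^*(\mathbf C)+1,\ 3\rho D^*(\mathbf C)\}. \tag{8}$$
*In particular, $D^{\rm s}(2\mathbf C)\le D^*(\mathbf C)+1$.*

*Proof.* If every user $j$ has $p_{ij}>0$ for at most $C'_j$ files, then $U(\mathbf C')=0$ and the claims are immediate. Assume otherwise, and fix $\varepsilon\in(0,1)$.

*Step 1: choice of periods.* Let
$$\Delta=\Bigl\{f\in\mathbb R^M:\ f_i\ge\varepsilon/M,\ \sum_if_i=1\Bigr\}.$$
For $f\in\Delta$ put $T_i=1/f_i$. Let $\mu_j$ be the $(C'_j+1)$-th largest of $p_{1j}T_1,\dots,p_{Mj}T_M$, with $\mu_j=0$ if $C'_j\ge M$. This number acts as a price for space in cache $j$. Define
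$$v_{ij}=\min\{p_{ij}T_i,\mu_j\},\qquad A_i=\sum_jv_{ij},\qquad A=\sum_iA_i.$$
These quantities are continuous in $f$, and our assumption gives $A>0$ throughout $\Delta$. The map
$$f\longmapsto\Bigl(\frac\varepsilon M+(1-\varepsilon)\frac{A_i}{A}\Bigr)_{i=1}^M$$
is therefore a continuous map of $\Delta$ into itself. By Brouwer's theorem it has a fixed point, which we use from now on. At this point,
$$A_i\le\frac{A}{(1-\varepsilon)T_i},\qquad T_i\le h:=\lceil M/\varepsilon\rceil. \tag{9}$$
The choice does not depend on the scheme, on $\omega$ or on $n$.

*Step 2: the static scheme with these periods.* Put $B=\sum_j\mu_jC_j$ and $B'=\sum_j\mu_jC'_j$. Let user $j$ store the $\min\{C'_j,M\}$ files with the largest values of $p_{ij}T_i$. On these files $v_{ij}=\mu_j$, and on the others $v_{ij}=p_{ij}T_i$. By (5),
$$U(\mathbf C')\le\frac{A-B'}2. \tag{10}$$
If $\mu_j>0$, at least $C'_j+1$ files have $v_{ij}=\mu_j$. Hence
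$$A\ge B'+\sum_j\mu_j>B. \tag{11}$$

*Step 3: an arbitrary scheme.* Fix $\omega$ and $x\in(0,1]$. Apply Proposition 3 with $w_i=xT_i$, so that $\sum_i\phi_i/T_i\le x$. Using $v_{ij}\le p_{ij}T_i$, then (6) with $v_{ij}\le\mu_j$, and finally (9), we obtain
$$\begin{aligned}
\sum_{i,j}p_{ij}T_i\bigl(1-q_{ij}(xT_i)\bigr)
&\ge\sum_{i,j}v_{ij}\bigl(1-q_{ij}(xT_i)\bigr)\\
&\ge A-\sum_iA_i\phi_i-\sum_j\mu_j\sum_i\psi_{ij}\\
&\ge A-B-\frac{xA}{1-\varepsilon}.
\end{aligned}$$
Integrate over $0<x\le\theta$, where $\theta=(1-\varepsilon)(A-B)/A\in(0,1)$. By (2) with $\tau=\theta T_i$,
$$\sum_{i,j}p_{ij}\bar D_{ij}\ge(1-\varepsilon)\frac{(A-B)^2}{2A}-\frac{h^2}n. \tag{12}$$

*Step 4: comparison.* We claim that
$$A(A-B')\le\rho(A-B)^2. \tag{13}$$
In case (a) we have $B'\ge aB$, and (13) follows from the identity
$$a^2(A-B)^2-4(a-1)A(A-aB)=\bigl((2-a)A-aB\bigr)^2.$$
In case (b) we have $B'=B$, and (11) gives
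$$B\le\bigl(\max_jC_j\bigr)\sum_j\mu_j\le\bigl(\max_jC_j\bigr)(A-B).$$
So $A\le\rho(A-B)$, which again gives (13).

Combining (10), (12) and (13), for every $\omega$,
$$\sum_{i,j}p_{ij}\bar D_{ij}\ge(1-\varepsilon)\frac{U(\mathbf C')}{\rho}-\frac{h^2}n. \tag{14}$$
Apply Proposition 1 and let $\varepsilon\to0$ to obtain (7). Letting $\Lambda\to\infty$ gives $U(\mathbf C')\le\rho D^*(\mathbf C)$. Proposition 2 now gives (8). ∎

Inequality (7) also gives a sufficient load for the comparison. If $\lambda=\Lambda/L$ is the average request rate per user, the correction is at most $\sqrt{2uM/\lambda}$. When $u$ is of order $M$, the relative correction is $O(\lambda^{-1/2})$, uniformly in the numbers of users and files.

### C. Delay of each user and file

The static scheme need not sacrifice some users to help others. Call the $\limsup$ in $n$ of the left side of (3) the mean delay of the pair $(i,j)$.

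**Proposition 5.** *Let $\mathbf C'$ and $\rho$ be as in Proposition 4. Suppose that, for arbitrarily large $\Lambda$, some scheme with cache sizes $\mathbf C$ gives every pair with $p_{ij}>0$ a mean delay of at most $d_{ij}<\infty$. Then, for every $\eta>0$, a randomized static scheme with cache sizes $\mathbf C'$ gives every such pair a mean delay of at most $\rho d_{ij}+1+\eta$.*

*Proof.* The proof of (14) does not use the distribution of the requests. It therefore holds for any probability weights $p'$ on these $K$ pairs, with $U$ replaced by the corresponding value $U_{p'}$. Combine it with (3), and let $n\to\infty$, $\Lambda\to\infty$, $\alpha\to1$ and $\varepsilon\to0$, in this order. We get
$$\rho\sum_{i,j}p'_{ij}d_{ij}\ge U_{p'}(\mathbf C'). \tag{15}$$

Consider the vectors $\bigl(\tfrac12T_i\mathbf 1\{i\notin\mathcal C_j\}\bigr)\in\mathbb R^K$, where $|\mathcal C_j|\le C'_j$ and $\sum_i1/T_i=1$. Let $\mathcal P$ be their convex hull plus the nonnegative orthant. By (5), the infimum of the $p'$-weighted sum over $\mathcal P$ is $U_{p'}(\mathbf C')$.

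If $\rho d$ were outside the closure of $\mathcal P$, a separating hyperplane would give nonnegative weights violating (15). Hence some finite mixture of these vectors is at most $\rho d+\eta$ in every coordinate. Draw the sets and periods from this mixture and apply Proposition 2. ∎

## V. Comparison of Coded and Uncoded Schemes

We now show how close Proposition 4 is to best possible. In both examples all users have the same cache size, and the better scheme needs no knowledge of the request sequence.

### A. A large coding gain at high request rates

The first example uses the partial-clique code of Birk and Kol [5]. The popularities force an uncoded scheme to spend its cache on the files that the code uses as side information.

**Proposition 6.** *Fix integers $k>C'\ge C\ge1$ and a real $\gamma\ge1$. For every integer $G\ge1$ there is a system with $M=L=Gk$ in which*
$$D^{\rm u}(C')\ \ge\ \frac{G}{G+2}\cdot\frac{k(k-C')^2}{(k-C)^2\,(k-C+C/\gamma)}\;D^*(C). \tag{16}$$
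*Moreover, $D^{\rm u}(C')\to\infty$ as $G\to\infty$.*

*Proof.* Divide the files and users into $G$ groups, each with $k$ files and $k$ users numbered modulo $k$. Users request only files of their own group. For user $j$, the files $j+1,\dots,j+C$ are *hot* and have weight $\gamma p_0$. The other $k-C$ files are *cold* and have weight $p_0$, where
$$p_0=\frac1{M(k-C+\gamma C)}.$$

In the coded scheme, each user stores its hot files. The server visits the groups cyclically and sends $k-C$ linear combinations of the files of each group. The coefficients form a $(k-C)\times k$ Vandermonde matrix over the field of size $2^F\ge k$. Any $k-C$ columns are independent, so each user decodes all its cold files from one visit.

A cycle lasts $G(k-C)$ slots. A cold request waits at most half a cycle on average for the next visit to begin, and then at most $k-C$ slots. Thus
$$D^*(C)\le p_0M(k-C)^2\,\frac{G+2}2. \tag{17}$$

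Now consider any uncoded scheme with caches of size $C'$. Apply (4) with a parameter $\tau$ to the cold pairs and with $\tau/\gamma$ to the hot pairs, taking $h=\lceil\tau\rceil$. Each file is cold for $k-C$ users and hot for $C$ users. Therefore
$$\sum_{i,j}p_{ij}\bar D_{ij}\ge p_0\Bigl[\tau M(k-C')-\frac{\tau^2}2\Bigl(k-C+\frac C\gamma\Bigr)\Bigr]-\frac{h^2}n.$$
Choose $\tau=M(k-C')/(k-C+C/\gamma)$. Proposition 1 gives
$$D^{\rm u}(C')\ge\frac{p_0M^2(k-C')^2}{2(k-C+C/\gamma)}.$$
This bound grows linearly in $G$, and comparing it with (17) proves (16). ∎

Take $C'=C$ and $k=C+1$. The code then sends one XOR per group. As $G\to\infty$, the factor in (16) tends to $(C+1)/(1+C/\gamma)$, which approaches $C+1$ for large $\gamma$. The factor in Proposition 4(b) is therefore exact. It cannot be lowered by allowing all uncoded schemes, or by replacing the one slot with any other constant.

Next let $1<a<3/2$, $C'=\lceil aC\rceil$ and $k=\lceil aC/(3-2a)\rceil$. Letting $G$, then $\gamma$, then $C$ tend to infinity, the factor in (16) tends to
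$$\frac{4a^3}{27(a-1)}>1. \tag{18}$$

### B. The caches must be doubled

The second example uses the tag-team caching idea of [4]. We add a user who requests the whole library, so that a static scheme gains little by changing the transmission frequencies.

**Proposition 7.** *For all integers $C,G\ge1$, there is a system with $M=4C^2G$ files and $G+1$ users in which $D^*(C)\le(M+1)/2$ and*
$$D^{\rm s}(2C-1)-D^*(C)\ge\frac G{8C}-2C.$$

*Proof.* Put $k=4C^2$, $\delta=1/(4C)$ and $\beta=2\delta-\delta^2$. User $0$ requests every file, each with weight $(1-\delta)^2/M$. User $j\in\{1,\dots,G\}$ requests the $k$ files congruent to $j$ modulo $G$, each with weight $\beta/M$.

Let the server send the files cyclically. User $0$ then has mean delay at most $(M+1)/2$. Every other user keeps the $C$ most recently sent of its own files. Each of its files is a hit at $CG$ of the $M$ epochs of a cycle, and the delays at the other epochs are $1,\dots,M-CG$. Its mean delay is therefore at most $\frac M2(1-C/k)^2+\frac12$. Averaging over the users gives
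$$D^*(C)\le\frac{M+1}2-\frac{G\beta}2\Bigl(2C-\frac14\Bigr)\le\frac{M+1}2-G\delta\Bigl(2C-\frac12\Bigr).$$

Now consider static caches of size $C'=2C-1$. With empty caches, $\sqrt{P_i}=1/\sqrt M$ for every file. Users $1,\dots,G$ lower at most $GC'$ of these terms, each by $\delta/\sqrt M$. User $0$ lowers at most $C'$ terms, each by at most $1/\sqrt M$. By Proposition 2,
$$D^{\rm s}(C')\ge\frac M2\Bigl(1-\frac{\delta C'}k-\frac{C'}M\Bigr)^2\ge\frac M2-G\delta C'-C'.$$
The difference between the two bounds is at least $G\delta/2-2C$, as claimed. ∎

### C. Summary of the bounds

The table shows what we have proved about the least factor $\rho$ for which $D^{\rm s}(C')\le\rho D^*(C)+1$ holds in all systems. In the two middle rows, $\rho$ must be valid for all $C$.

| Static cache size $C'$ | Lower bound on $\rho$ | Upper bound on $\rho$ |
|---|---|---|
| $C$ | $C+1$ | $C+1$ |
| $\lceil aC\rceil$, $1<a<3/2$ | $4a^3/(27(a-1))$ | $a^2/(4(a-1))$ |
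| $\lceil aC\rceil$, $3/2\le a<2$ | greater than $1$ | $a^2/(4(a-1))\le9/8$ |
| $2C$ | $1$ | $1$ |

The lower bound in the third row follows from Proposition 7, with $C$ so large that $\lceil aC\rceil\le2C-1$. That in the last row follows from Proposition 6 with $k$ large. In every row the two bounds differ by a factor of at most $27/16$.

## VI. Conclusion

We have bounded the mean delay of all zero-error caching and delivery schemes with user-specific Poisson requests, for equal file sizes and an error-free slotted link. In heavy traffic, and up to one slot, their largest gain over uncoded multicast with caches of $C$ files is exactly $C+1$. Doubling fixed whole-file caches removes this gain, and no smaller increase does so in all systems.

Two constants remain undetermined. We have not found the exact factor for $1<a<2$. Also, the scheme in Proposition 7 gains through cache updates and uses no coding. If the uncoded competitor may update its caches too, (18) and Proposition 4 place the required storage factor between $3/2$ and $2$. Our bounds do not cover the fading links considered in [1].
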